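\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Atm}{\mathit{Atm}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Lz}{\mathcal{L}_0}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Bc}[1]{\Box_{#1}^{\complement}}
\newcommand{\cl}{\mathrm{cl}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Deciding Only Believing with Common Belief\\ in the Universal and the Canonical Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the propositional language of believing at least, believing at most and common belief over two uncountable models: the universal belief base model with unrestricted vocabularies, and Lakemeyer's canonical model for K45 agents. We prove that validity and model checking are decidable and 2EXPTIME-complete in both. The lower bound for the canonical model assumes at least two agents. In particular, Lakemeyer's logic of multi-agent only knowing is decidable with no restriction on the nesting of modalities. For the language without common belief we give complete axiomatizations, with decidable side conditions in the style of Levesque.
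\end{abstract}

\section{Introduction}

Only believing was introduced by Levesque \cite{Lev90} as the conjunction of believing \emph{at least} and believing \emph{at most}. The second modality ranges over the worlds that an agent rules out, so its meaning depends on which worlds exist. With several agents, one must therefore fix a model that contains all conceivable hierarchies of beliefs.

Lakemeyer \cite{Lak93} proposed the canonical model of the logic $\mathrm{K45}_n$ for this purpose. His axioms are complete for the fragment in which no ``at most'' operator of one agent occurs under a modality of another. Halpern \& Lakemeyer \cite{HL01} point out that this model is uncountable and does not lend itself to computing truth values. Their PSPACE result for the full language concerns a different semantics, as does the axiomatization of Belle \& Lakemeyer \cite{BL10}.

Lorini \cite{Lor19,Lor20} obtained a universal model from belief bases and showed that model checking in it is PSPACE-hard. De Lima, Lorini \& Schwarzentruber \cite{LLS23} gave a PSPACE model checker for only believing by restricting each agent to a finite vocabulary. Their algorithm does not cover the unrestricted model, and their language has no common belief. Only knowing has been combined with common knowledge under other semantics \cite{AB15,BL15,CPB23}. We know of no decision procedure for the full language over the canonical model, nor for either of our two models in the presence of common belief.

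In this paper we work directly with the two infinite models. The contribution is threefold:
\begin{itemize}
\item Validity and model checking are decidable in doubly exponential time in both models, for arbitrary nestings of ``at least'', ``at most'' and common belief (Theorem~\ref{th:upper}).
\item Both problems are 2EXPTIME-hard, with one agent in the universal model and with two in the canonical model (Theorem~\ref{th:lower}). Hence no polynomial reduction to QBF, such as that of \cite{LLS23}, exists for them.
\item Without common belief, both logics are axiomatized by Levesque's principles and one additional schema (Theorem~\ref{th:ax}).
\end{itemize}

The starting point is that the worlds an agent considers possible form a topologically closed set. For the canonical model this is the limit closure noted in \cite{HL01}; see \cite{KKV04} for the topological view of canonical models. To believe at most $\phi$ is thus to consider possible the whole \emph{closure} of the set of $\phi$-worlds. We show that such closures are greatest solutions of finite systems of modal equations. We then show how to decide such systems, although a world may have a whole closure, and itself, among its successors.

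\paragraph{Outline.}
Section~\ref{sec:sem} presents the two models and a common description of them. Section~\ref{sec:ex} gives examples. Section~\ref{sec:mc} contains the decision procedure, Section~\ref{sec:lower} the lower bound and Section~\ref{sec:ax} the axiomatization. Section~\ref{sec:concl} concludes.

\section{Language and semantics}\label{sec:sem}

Fix a countably infinite set $\Atm$ of atoms and a set $\Agt=\{1,\dots,n\}$ of agents.

\subsection{Semantics}

The language $\Lz$ of explicit belief is given by
$\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i\alpha$.

\begin{definition}[Universal model \cite{Lor19,LLS23}]
A state is a tuple $S=((B_i)_{i\in\Agt},V)$ with $B_i\subseteq\Lz$ and $V\subseteq\Atm$. It satisfies $p$ iff $p\in V$, and $\triangle_i\alpha$ iff $\alpha\in B_i$. The worlds of the model $\bS$ are all the states, and $S\,\cR_i\,S'$ iff $S'$ satisfies every member of $B_i$.
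\end{definition}

A formula is \emph{basic} if it is built from atoms by Boolean connectives and the operators $\Box_i$.

\begin{definition}[Canonical model \cite{Lak93,HL01}]
The worlds of the model $\bW$ are the maximal $\mathrm{K45}_n$-consistent sets of basic formulas. An atom is true at $w$ iff it belongs to $w$, and $w\,\cR_i\,w'$ iff $\{\phi:\Box_i\phi\in w\}\subseteq w'$.
\end{definition}

In $\bW$, let $w\approx_i w'$ mean $\cR_i(w)=\cR_i(w')$. In $\bS$, let $w\approx_i w'$ always hold.

\subsection{Language}

Formulas are given by
\[
\phi::=\alpha\mid\neg\phi\mid\phi\wedge\phi\mid\Box_i\phi\mid\Bc i\phi\mid C_G\phi,
\]
where $\emptyset\neq G\subseteq\Agt$. Here $\alpha$ ranges over $\Lz$ for $\bS$ and over $\Atm$ for $\bW$. A \emph{$G$-path} is a nonempty finite path along relations $\cR_i$ with $i\in G$.

\begin{definition}[Satisfaction relation]
In either model:
\begin{align*}
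w\models\Box_i\phi&\iff w'\models\phi\text{ for all }w'\in\cR_i(w),\\
w\models\Bc i\phi&\iff w'\models\phi\text{ for all }w'\approx_i w\text{ with }w'\notin\cR_i(w),\\
w\models C_G\phi&\iff \phi\text{ holds at the end of every $G$-path from }w.
\end{align*}
A formula is valid (satisfiable) in a model if it is true at all (some) of its worlds.
\end{definition}

Put $\Diamond_i\phi=\neg\Box_i\neg\phi$ and $\M_i\phi=\Bc i\neg\phi$. The latter is read ``$i$ believes at most $\phi$''. Only believing is $\Box_i^o\phi=\Box_i\phi\wedge\M_i\phi$. Since $\Bc i\phi$ is equivalent to $\M_i\neg\phi$, we assume that formulas are written with $\M_i$.

An \emph{$i$-formula} is one of the form $\triangle_i\alpha$, $\Box_i\psi$ or $\M_i\psi$. For $\bW$, a formula is \emph{$i$-objective} if it is a Boolean combination of atoms and $j$-formulas with $j\neq i$. For $\bS$, every formula counts as $i$-objective.

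\subsection{A common description of the two models}

We describe each model by a set $U$ of \emph{nodes}, subsets $U_0,\dots,U_n$, relations $R_i\subseteq U\times U_i$, and a class of formulas called \emph{tests}. We write $[\phi]$ for the set of nodes satisfying $\phi$, within the set $U_s$ under discussion.

For $\bS$, let $U=U_0=\dots=U_n$ be the set of states and let $R_i=\cR_i$. There is a single sort, and every node \emph{carries} every agent. The tests are the formulas of $\Lz$, and $\T_i$ denotes $\triangle_i$.

For $\bW$, there are sorts $0,\dots,n$, and $\T_i$ denotes $\Box_i$. A test of sort $s$ is a Boolean combination of atoms and formulas $\Box_i\alpha$, where $i\ne s$ and $\alpha$ is a test of sort $i$. Let $U_s$ consist of the maximal $\mathrm{K45}_n$-consistent sets of tests of sort $s$, and let $U$ be the disjoint union of the $U_s$. Every basic formula is $\mathrm{K45}_n$-equivalent to a test of sort $0$, so we identify $U_0$ with the set of worlds. A node $v$ of sort $s$ carries the agents $i\neq s$. For these we put
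\[
R_i(v)=\{y\in U_i:\alpha\in y\text{ whenever }\Box_i\alpha\in v\},
\]
and otherwise $R_i(v)=\emptyset$. As usual, if $v$ carries $i$, then $\Box_i\alpha\in v$ iff $R_i(v)\subseteq[\alpha]$. Thus a node is determined by its sort, its valuation and the sets $R_i(v)$.

In both cases the sets $[\alpha]$, for tests $\alpha$, are a base of a compact Hausdorff topology on $U$. Closure is denoted by an overline. For $Y\subseteq U$ let
\begin{gather*}
\Box_iY=\{v:R_i(v)\subseteq Y\},\qquad
\Diamond_iY=\{v:R_i(v)\cap Y\ne\emptyset\},\\
\M_iY=\{v:Y\subseteq R_i(v)\}.
\end{gather*}

\begin{lemma}\label{lem:closed}
The sets $R_i(v)$ and $\M_iY$ are closed, and $\M_iY=\M_i\overline Y$. If $Y$ is closed, then $\Diamond_iY$ is closed, and for $\bW$ so is $\Box_iY$.
\end{lemma}

\begin{proof}
On the appropriate sorts, the complement of $R_i$ is the union of the open sets $[\T_i\alpha]\times[\neg\alpha]$. So $R_i$ is a closed relation on a compact space, which gives all claims but the last. For $\bW$, write $Y\cap U_i$ as an intersection of sets $[\alpha]$. On the nodes carrying $i$, the set $\Box_iY$ is the intersection of the closed sets $[\Box_i\alpha]$.\qed
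\end{proof}

We always work with a finite set $\Pi$ of \emph{letters} and with associated \emph{laws} $\ell\to\Box_i\beta$, where $\ell$ and $\beta$ are Boolean combinations of letters.
\begin{itemize}
\item For $\bS$, the letters are the atoms and the formulas $\triangle_i\alpha$ of some finite subformula-closed set. The laws are $\triangle_i\alpha\to\Box_i\alpha$, for $\triangle_i\alpha\in\Pi$.
\item For $\bW$, the letters are finitely many atoms and the symbols $\mathit{sort}_s$, denoting $U_s$. The laws are $\top\to\Box_i\mathit{sort}_i$ and $\mathit{sort}_i\to\Box_i\bot$.
\end{itemize}
A \emph{$\Pi$-model} is a Kripke model $N$, with relations $R_i^N$ and with the letters as its propositional variables, in which the laws hold everywhere. For $\bW$ we also require that each point has exactly one sort.

\begin{lemma}\label{lem:real}
Let $N$ be a finite $\Pi$-model. For all $w\in N$ and $i\in\Agt$, let $K_{w,i}\subseteq U$ be closed, with $K_{w,i}\subseteq[\beta]$ for every law $\ell\to\Box_i\beta$ such that $w\models\ell$. Then some map $\rho:N\to U$ preserves the truth values of letters and satisfies
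\[
R_i(\rho w)=\rho[R_i^N(w)]\cup K_{w,i}.
\]
\end{lemma}

\begin{proof}
Call the right-hand side $X_{w,i}$. It is closed, whatever $\rho$ is. The valuation of $\rho w$ will consist of the atoms true at $w$.

For $\bS$, we decide whether $\alpha$ is in the $i$-th base of $\rho w$ by recursion on the length of $\alpha$, for all $w$ and $i$ at once. If $\triangle_i\alpha\in\Pi$, include $\alpha$ iff this letter is true at $w$. Otherwise include $\alpha$ iff it holds throughout $X_{w,i}$, which depends only on decisions about shorter formulas. By the hypotheses, every included formula holds throughout $X_{w,i}$. A state outside $X_{w,i}$ falsifies some test that holds throughout $X_{w,i}$. That test has an equivalent $\alpha$ with $\triangle_i\alpha\notin\Pi$, and this $\alpha$ is included. So $R_i(\rho w)=X_{w,i}$.

For $\bW$, take the disjoint union of the graphs $N$ and $U$, add $i$-edges from $w$ to all of $K_{w,i}$, and evaluate tests along the edges. We claim that the tests of sort $s$ true at a point of sort $s$ form a $\mathrm{K45}_n$-consistent set. Consider the Kripke model of all tuples $(V,X_1,\dots,X_n)$, where $X_i$ is any set of points of sort $i$. Such a tuple has an $i$-successor for each $y\in X_i$, obtained by keeping $X_i$ and taking the valuation and the other successor sets from $y$. These relations are transitive and Euclidean. By induction on tests, a point satisfies the same tests of its sort as any tuple that has its valuation and its successor sets for the agents it carries. This proves the claim.

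So each point $x$ determines a node $\rho x$, and $\rho$ is the identity on $U$. By the definition of $R_i$, the set $R_i(\rho w)$ is the closure of $X_{w,i}$, which is $X_{w,i}$.\qed
\end{proof}

\begin{lemma}\label{lem:rewire}
Let $v$ be a node, $V$ a valuation and $\Psi$ a finite set of tests $\T_i\alpha$ of the sort of $v$. For each $i$ carried by $v$, let $X_i\subseteq U_i$ be closed. Suppose that $X_i\subseteq[\alpha]$ whenever $\T_i\alpha\in\Psi$ is true at $v$. For $\bW$, suppose also that $X_i\not\subseteq[\alpha]$ whenever it is false at $v$. Then some node $v'$ of the same sort has valuation $V$, has $R_i(v')=X_i$ for these $i$, and agrees with $v$ on $\Psi$.
\end{lemma}

\begin{proof}
For $\bS$, put $\alpha$ in the $i$-th base if $\T_i\alpha\in\Psi$ is true at $v$, or if $\T_i\alpha\notin\Psi$ and $X_i\subseteq[\alpha]$. For $\bW$, add to the graph $U$ one point with valuation $V$ and successor sets $X_i$. In both cases, argue as in Lemma~\ref{lem:real}.\qed
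\end{proof}

For $\bW$, let $X\subseteq U_i$ be closed and $y\in U_i$. By Lemma~\ref{lem:rewire} there is a unique world $X\cdot y$ whose $R_i$-set is $X$ and whose other data are those of $y$. If $R_i(w)=X$, then
\begin{equation}\label{eq:dot}
\cR_i(w)=\{X\cdot y:y\in X\},\qquad
\{w':w'\approx_iw\}=\{X\cdot y:y\in U_i\}
\end{equation}
(compare \cite[Theorem 3.5]{HL01}). Indeed, by axioms 4 and 5 every $\cR_i$-successor of $w$ has the stated form. Conversely, if $y\in X$, then $y\cup\{\phi:\Box_i\phi\in w\}$ is consistent and extends to such a successor. The second equation follows from the first.

Consequently, in $\bW$ the truth of an $i$-formula depends only on $R_i(w)$. So $i$-formulas can be evaluated at every node carrying $i$; at other nodes we count them as false. In particular, an $i$-objective formula defines a subset of $U_i$.

Finally, call a set of nodes \emph{insensitive} if it is invariant under flipping atoms outside $\Pi$ in the valuation of a node. Sets defined by formulas whose atoms lie in $\Pi$ are insensitive. Flips are homeomorphisms, so closures of insensitive sets are insensitive. We will repeatedly use that \emph{a nonempty insensitive set is infinite}.

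\section{Example}\label{sec:ex}

By Lemmas \ref{lem:closed} and \ref{lem:rewire}, the possible values of $R_i(w)$ are exactly the closed subsets of $U_i$. Hence, for $i$-objective $\phi$ and $\theta$, the formula $\Box_i^o\phi$ is satisfiable iff $[\phi]$ is closed, and
\begin{equation}\label{eq:incl}
\M_i\phi\wedge\neg\M_i\theta\text{ is satisfiable}\iff[\theta]\not\subseteq\overline{[\phi]}.
\end{equation}

\begin{example}
Suppose that all agent 1 has been told is that agent 2 can deduce $p$. In $\bW$ the formula $\Box_2p$ is a test, so $\Box_1^o\Box_2p$ is satisfiable. In $\bS$, adding $p\wedge q$ to $B_2$ makes $\Box_2p$ true and affects no test that omits $q$. So $[\Box_2p]$ is a dense proper subset of $\bS$, and $\Box_1^o\Box_2p$ is unsatisfiable.

This formula is satisfiable in the structures of Fagin et al.\ \cite{FHV91} as interpreted in \cite{Lor19}: let agent 1 consider possible exactly the 2-worlds that satisfy $\Box_2p$. The equivalence of those structures with $\bS$ stated in \cite[Theorem 26]{Lor19} therefore fails for nested formulas, and we do not use it.
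\end{example}

\begin{example}
In $\bW$, let $\gamma=\Box_2(p\wedge C_{\{1,2\}}p)$. The set $[\gamma]\subseteq U_1$ is an intersection of sets defined by tests, so $\Box_1^o\gamma$ is satisfiable. By Lemma~\ref{lem:real}, a cycle of two $p$-points yields a node in $[\gamma]$. This node is a limit of longer and longer chains of $p$-points that end in a $\neg p$-point. So $[\neg\gamma]$ is not closed, and $\Box_1^o\neg\gamma$ is unsatisfiable.
\end{example}

\section{Model checking}\label{sec:mc}

We consider the following problem.
\begin{description}
\item[input:] a formula $\phi_0$ and a world. A world of $\bS$ is given as a finite state. A world $w$ of $\bW$ is given by a finite valuation and $i$-objective basic formulas $\kappa_i$ with $R_i(w)=[\kappa_i]$.
\item[output:] yes if $\phi_0$ is true at that world; no otherwise.
\end{description}

\begin{remark}\label{rem:mc}
Model checking reduces to validity in polynomial time. For $\bS$ put $\kappa_i=\bigwedge B_i$. Let $\lambda$ be the conjunction of literals that describes the given world on the atoms and $\triangle$-formulas of $\phi_0$. All worlds satisfying $\lambda\wedge\bigwedge_i\Box_i^o\kappa_i$ agree on $\phi_0$, so it suffices to check whether this formula implies $\phi_0$.
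\end{remark}

It remains to decide satisfiability. We first treat ``at most'' operators applied to closed sets, and then reduce the general case to this one.

\subsection{Programs}

\begin{definition}[Program]
A program is a finite list of definitions of subsets of $U$, called predicates. The letters count as predicates already defined. A definition has one of three forms.
\begin{enumerate}
\item A Boolean combination of earlier predicates.
\item A \emph{flag} $\M_iK$, where $K$ is an earlier predicate that is promised to be closed.
\item A \emph{block} $X_1=f_1,\dots,X_r=f_r$, denoting its greatest solution. Each $f_k$ is built by $\cap$ and $\cup$ from earlier predicates and terms $\Box_iY$ and $\Diamond_iY$. Each \emph{argument} $Y$ is built by $\cap$ and $\cup$ from earlier predicates and $X_1,\dots,X_r$.
\end{enumerate}
\end{definition}

By induction, membership of a node $v$ in a predicate depends only on its letters and on the sets $R_i(v)$. So all predicates are insensitive.

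A \emph{label} is a set $a$ of letters and flags. Let $K_{a,i}$ be the union of the sets $K$ with $\M_iK\in a$. The label is \emph{permitted} if
\begin{itemize}
\item $K_{a,i}\subseteq[\beta]$ for every law $\ell\to\Box_i\beta$ with $a\models\ell$, and
\item $K\not\subseteq K_{a,i}$ for every flag $\M_iK\notin a$.
\end{itemize}
A \emph{sketch} is a $\Pi$-model in which the flags are further propositional variables and the label $a(w)$ of each point $w$ is permitted. A \emph{realization} of a sketch $N$ is a map $\rho:N\to U$ that preserves labels and satisfies
\begin{equation}\label{eq:real}
R_i(\rho w)=\rho[R_i^N(w)]\cup K_{a(w),i}.
\end{equation}

The graph $U$ itself is a sketch, realized by the identity. Every finite sketch also has a realization. Indeed, Lemma~\ref{lem:real} provides a map that satisfies \eqref{eq:real} and preserves letters. Flags in $a(w)$ clearly hold at $\rho w$. If $\M_iK\notin a(w)$, then $K\setminus K_{a(w),i}$ is nonempty, hence infinite, and so $K\not\subseteq R_i(\rho w)$.

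A sketch need not display the successors that its flags contribute. We account for them separately. An \emph{entry} is a statement ``$K\subseteq Y$'' or ``$K\cap Y\neq\emptyset$'', where $\M_iK$ is a flag and $Y$ is an argument. Given a set $g$ of entries, we evaluate each predicate $P$ as a subset $P^{N,g}$ of a sketch $N$. Letters and flags are read from labels. Boolean definitions and blocks are interpreted in $N$, with the following clauses:
\begin{itemize}
\item $w\in\Box_iY$ iff all $i$-successors of $w$ are in $Y$, and $g$ contains ``$K\subseteq Y$'' for every $\M_iK\in a(w)$;
\item $w\in\Diamond_iY$ iff some $i$-successor of $w$ is in $Y$, or $g$ contains ``$K\cap Y\neq\emptyset$'' for some $\M_iK\in a(w)$.
\end{itemize}
For fixed $g$, this is an ordinary system of equations of the modal $\mu$-calculus. We use the following standard consequence of its decision procedure \cite{SE89,EJ99,Wil01}.

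\begin{lemma}\label{lem:mu}
Given a program and a Boolean combination $P$ of its predicates, of total size $m$, together with $g$ and the list of permitted labels, one can decide in time $2^{m^{O(1)}}$ whether $P^{N,g}\neq\emptyset$ for some sketch $N$. If so, $N$ can be taken finite.
\end{lemma}

\begin{proof}
The equations and the laws form an alternating parity automaton of polynomial size. Every model of it can be unravelled and pruned to a tree model of polynomial degree. These trees are recognized by a nondeterministic parity automaton of exponential size with polynomially many priorities. Delete its transitions on labels that are not permitted, and test emptiness. A nonempty parity automaton accepts the unravelling of a finite graph.\qed
\end{proof}

The next lemma will be used twice. For sets $\vec X'$, we write $Y(\vec X')$ and $f_k(\vec X')$ for the values in $U$ when the variables of a block are read as $\vec X'$.

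\begin{lemma}\label{lem:transfer}
Let $\rho$ realize $N$, and suppose that $P^{N,g}=\rho^{-1}(P)$ for all predicates $P$ preceding a given block. Let $X'_k\supseteq\rho[X_k^{N,g}]$ for all $k$. Suppose that the entries of $g$ about the arguments of this block are true of $\vec X'$. Then $\rho[X_k^{N,g}]\subseteq f_k(\vec X')$ for all $k$.
\end{lemma}

\begin{proof}
By monotonicity, $\rho$ maps $Y^{N,g}$ into $Y(\vec X')$ for each argument $Y$. By \eqref{eq:real} and the assumption on entries, it maps $(\Box_iY)^{N,g}$ into $\Box_iY(\vec X')$, and likewise for $\Diamond_i$. Hence it maps $X_k^{N,g}=f_k^{N,g}$ into $f_k(\vec X')$.\qed
\end{proof}

\begin{lemma}\label{lem:truth}
Let $g$ be the set of true entries. Then $P^{N,g}=\rho^{-1}(P)$ for every predicate $P$ and every realization $\rho$ of a sketch $N$. A Boolean combination of predicates is nonempty in $U$ iff it is nonempty in some sketch.
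\end{lemma}

\begin{proof}
We argue by induction along the program. Only blocks need attention. By \eqref{eq:real}, the sets $\rho^{-1}(X_k)$ solve the equations in $N$, so $\rho^{-1}(X_k)\subseteq X_k^{N,g}$. For the converse, put $X'_k=X_k\cup\rho[X_k^{N,g}]$. True entries remain true of these larger sets. Lemma~\ref{lem:transfer} and monotonicity give $X'_k\subseteq f_k(\vec X')$. Since $\vec X$ is the greatest solution, $X'_k\subseteq X_k$.

For the second claim, use the sketch $U$ in one direction. In the other, realize a finite sketch given by Lemma~\ref{lem:mu}.\qed
\end{proof}

The true entries are themselves answers to emptiness questions. The following proposition resolves this circularity.

\begin{proposition}\label{prop:prog}
Given a program and a Boolean combination of its predicates, of total size $m$, one can decide in time $2^{m^{O(1)}}$ whether the combination is empty.
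\end{proposition}

\begin{proof}
The \emph{table} of a program consists of its permitted labels and its true entries. By Lemmas \ref{lem:mu} and \ref{lem:truth}, the table lets us decide emptiness. We compute the tables of longer and longer prefixes of the program. For the empty prefix, all labels are permitted and there are no entries.

A Boolean definition does not change the table. When a flag is added, the new entries and the conditions for a label to be permitted are emptiness questions about \emph{earlier} predicates. There are exponentially many of them, and the previous table lets us answer each one.

Suppose that a block is added. The sketches and the values of earlier predicates do not change. Only the entries about the new arguments are unknown. For a set $h$ of such entries, evaluate the block using $h$ together with the old true entries. Let $F(h)$ contain
\begin{itemize}
\item ``$K\cap Y\neq\emptyset$'' iff $K^{N,h}\cap Y^{N,h}\neq\emptyset$ for some sketch $N$;
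\item ``$K\subseteq Y$'' iff $K^{N,h}\subseteq Y^{N,h}$ for every sketch $N$.
\end{itemize}
Since $K$ precedes the block, $K^{N,h}$ does not depend on $h$. So $F$ is monotone. By Lemma~\ref{lem:truth}, the set $h^*$ of true new entries is a fixed point of $F$. We claim that it is the greatest one.

Let $h\subseteq F(h)$. Let $X'_k$ be the union of the sets $\rho[X_k^{N,h}]$ over all sketches $N$ and all their realizations $\rho$. Every entry in $h$ is true of $\vec X'$. For ``$K\subseteq Y$'', this follows by taking the sketch $U$. For ``$K\cap Y\ne\emptyset$'', it follows by realizing a finite witnessing sketch. Lemma~\ref{lem:transfer} now gives $X'_k\subseteq f_k(\vec X')$, whence $X'_k\subseteq X_k$. So every entry in $h$ is true of $\vec X$, that is, $h\subseteq h^*$.

Thus $h^*$ is obtained by iterating $F$ from the set of all new entries. This takes polynomially many applications of Lemma~\ref{lem:mu}.\qed
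\end{proof}

\subsection{Computing closures}

Fix a formula $\phi_0$, and take the letters from its subformulas. The \emph{primes} are:
\begin{itemize}
\item the subformulas of $\phi_0$ that are atoms or $i$-formulas for some $i$;
\item the formulas $\Box_i\alpha$, for all letters $\triangle_i\alpha$;
\item for each subformula $C_G\chi$, the \emph{group} of formulas $\gamma_i=\Box_i(\chi\wedge C_G\chi)$, $i\in G$.
\end{itemize}
Since $C_G\chi$ is equivalent to $\bigwedge_{i\in G}\gamma_i$, the formula $\phi_0$ and the arguments of all primes expand into Boolean combinations of primes. We list the primes with the letters first, then the formulas $\Box_i\alpha$ of the second item, and then the rest by length. A group occupies a single position, determined by the length of $C_G\chi$.

Let $\pi$ be a prime $\Box_i\psi$ or $\M_i\psi$, and let $t$ be a set of primes. We define the \emph{body} $b(\pi,t)$. For $\bS$, it is the expansion of $\psi$. For $\bW$, take that expansion, replace $\pi$ by $\top$, and replace every other $i$-formula by $\top$ or $\bot$ according to whether it is in $t$. (The prime $\pi$ occurs in the expansion only if it is some $\gamma_i$.) The body is $i$-objective and depends only on the part of $t$ that precedes $\pi$. We identify it with the subset of $U_i$ that it defines.

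\begin{lemma}\label{lem:step}
Let $v$ carry $i$, and let $t$ be the set of primes true at $v$. A prime $\pi=\Box_i\psi$ is true at $v$ iff $R_i(v)\subseteq b(\pi,t)$. A prime $\pi=\M_i\psi$ is true at $v$ iff $b(\pi,t)\subseteq R_i(v)$.
\end{lemma}

\begin{proof}
For $\bS$ this is the truth condition. For $\bW$ it follows from \eqref{eq:dot}, once we justify replacing $\gamma_i$ by $\top$ in its own body. Let $X=R_i(v)$. Suppose that every $X\cdot y$ with $y\in X$ satisfies $\chi$ and all $\gamma_j$ with $j\in G\setminus\{i\}$. A $G$-path that begins with an $i$-step stays among these worlds until its first step for another agent $j$. From then on, $\gamma_j$ guarantees $\chi$. So $\gamma_i$ holds. The converse is immediate.\qed
\end{proof}

Let $\Theta$ be an initial segment of the list that contains the atoms and the $\triangle$-formulas. The \emph{type} of a node consists of its sort and the primes of $\Theta$ true at it. By a type we always mean the type of some node, and $[t]$ is the set of nodes of type $t$.

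Assume now that $\Theta$ also contains $\Box_i\alpha$ for every letter $\triangle_i\alpha$. For a type $t$ carrying $i$, put
\[
A_i(t)=U_i\cap\bigcap_{\pi=\Box_i\psi\in t}b(\pi,t),\qquad
K_i(t)=\bigcup_{\pi=\M_i\psi\in t}\overline{b(\pi,t)}.
\]
By Lemmas \ref{lem:closed} and \ref{lem:step}, every node $v_0$ of type $t$ satisfies
\begin{equation}\label{eq:between}
K_i(t)\subseteq R_i(v_0)\subseteq A_i(t).
\end{equation}

\begin{lemma}\label{lem:build}
Let $v$ agree with the type $t$ on all letters. Suppose that, for each $i$ carried by $v$, we have $R_i(v)=K_i(t)\cup E_i$, where $E_i\subseteq A_i(t)$ is finite and $E_i\not\subseteq b(\pi,t)$ for every $\pi=\Box_i\psi\in\Theta\setminus t$. Then $v$ has type $t$.
\end{lemma}

\begin{proof}
We argue by induction along the list. If $v$ agrees with $t$ on the primes preceding $\pi$, then Lemma~\ref{lem:step} applies with the body $b(\pi,t)$. A prime $\Box_i\psi\in t$ holds because $R_i(v)\subseteq A_i(t)$. A prime $\Box_i\psi\notin t$ fails because of $E_i$. A prime $\M_i\psi\in t$ holds because $K_i(t)\subseteq R_i(v)$. Finally, let $\pi=\M_i\psi\notin t$. By \eqref{eq:between}, the insensitive set $b(\pi,t)\setminus K_i(t)$ is nonempty. It is therefore infinite and not covered by $E_i$, so $\pi$ fails.\qed
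\end{proof}

Introduce a variable $Z_t$ for each type $t$. If $Y$ is a union of sets $[u]$, let $Z_Y$ be the union of the corresponding $Z_u$. Let $L_t$ be the set of nodes that agree with $t$ on all letters. Consider the equations
\begin{equation}\label{eq:cl}
\begin{aligned}
Z_t=L_t\cap\bigcap_{i\text{ carried by }t}\Big(
&\bigcap_{\pi=\M_i\psi\in t}\M_i\overline{b(\pi,t)}\\
&\cap\bigcap_{\pi=\Box_i\psi\in\Theta\setminus t}\Diamond_iZ_{A_i(t)\setminus b(\pi,t)}
\ \cap\ \Box_iZ_{A_i(t)}\Big),
\end{aligned}
\end{equation}
where \emph{the term $\Box_iZ_{A_i(t)}$ is present for $\bW$ and omitted for $\bS$}. They resemble the elimination laws for bisimulation quantifiers \cite{DH00} in the first case, and for refinement quantifiers \cite{BDF14} in the second.

\begin{proposition}\label{prop:cl}
The greatest solution of \eqref{eq:cl} is $Z_t=\overline{[t]}$.
\end{proposition}

\begin{proof}
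Let $(Z_t)_t$ be the greatest solution. Substitute $\overline{[u]}$ for each variable $Z_u$ on the right of \eqref{eq:cl}. The resulting set contains $[t]$ by Lemma~\ref{lem:step} and is closed by Lemma~\ref{lem:closed}. So it contains $\overline{[t]}$, and therefore $\overline{[t]}\subseteq Z_t$.

For the converse we prove the following by induction on $d$. If $v\in Z_t$ and $\Phi$ is a finite set of tests of nesting depth less than $d$, then some node of type $t$ agrees with $v$ on $\Phi$. For $d=0$, the set $\Phi$ is empty and $[t]\neq\emptyset$.

For the step, let $\Psi$ consist of the tests $\T_i\alpha$ that occur outermost in $\Phi$. For each $i$ carried by $v$, choose finitely many pairs $(y,u)$ with $y\in R_i(v)\cap Z_u$ and $[u]\subseteq A_i(t)$:
\begin{itemize}
\item for each $\pi=\Box_i\psi\in\Theta\setminus t$, a pair with $[u]\cap b(\pi,t)=\emptyset$;
\item for $\bW$, and each $\T_i\alpha\in\Psi$ false at $v$, a pair with $y\not\models\alpha$.
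\end{itemize}
The first kind exists by the diamond terms of \eqref{eq:cl}, and the second by its box term. By the induction hypothesis, for each pair there is a node $y'$ of type $u$ that agrees with $y$ on all $\alpha$ with $\T_i\alpha\in\Psi$. Let $E_i$ be the set of these nodes $y'$, and let $X_i=K_i(t)\cup E_i$.

By \eqref{eq:cl} we have $K_i(t)\subseteq R_i(v)$. Hence the closed sets $X_i$ satisfy the hypotheses of Lemma~\ref{lem:rewire} for $v$ and $\Psi$. For $\bS$, they still do if we add all letters $\triangle_i\alpha$ to $\Psi$. Indeed, if such a letter is true at $v$, then it is in $t$, so $\Box_i\alpha\in t$ and $X_i\subseteq A_i(t)\subseteq[\alpha]$.

We obtain a node $v'$ that has the valuation of $v$, agrees with $v$ on $\Phi$ and on all letters, and has $R_i(v')=X_i$. By Lemma~\ref{lem:build}, it has type $t$.\qed
\end{proof}

\subsection{The algorithm}

We go through the list of primes and build a program with a predicate for each of them. Let $\Theta$ be the segment already treated. Using Proposition~\ref{prop:prog}, we first determine its types. In the unions below, $t$ ranges over the types that carry $i$.
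\begin{itemize}
\item A prime $\pi=\Box_i\psi$ outside the groups is defined by $\bigcup_t([t]\cap\Box_ib(\pi,t))$. This is a block without recursion.
\item A group is defined by the block $X_i=\bigcup_t([t]\cap\Box_ib(\gamma_i,t))$, for $i\in G$, where $\gamma_j$ is read as $X_j$ in the bodies. The sets $[\gamma_i]$ solve it by Lemma~\ref{lem:step}. They contain every other solution, by induction on the length of $G$-paths.
\item For a prime $\pi=\M_i\psi$, we first add the block \eqref{eq:cl} for $\Theta$. The flags that it mentions were introduced at earlier steps. By Proposition~\ref{prop:cl}, $Z_{b(\pi,t)}$ is the closed set $\overline{b(\pi,t)}$. We name these sets, add the flags $\M_i\overline{b(\pi,t)}$, and define $\pi$ by $\bigcup_t([t]\cap\M_i\overline{b(\pi,t)})$.
\end{itemize}
These definitions are correct by Lemmas \ref{lem:closed} and \ref{lem:step}. At the end, $\phi_0$ is satisfiable iff its expansion is nonempty in $U_0$.

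There are $O(|\phi_0|)$ primes and $2^{O(|\phi_0|)}$ types. Types refer to primes only, not to the auxiliary predicates, so the sizes of successive steps add up and do not compound. The program thus has size $2^{O(|\phi_0|)}$, and we apply Proposition~\ref{prop:prog} at most $2^{O(|\phi_0|)}$ times. With Remark~\ref{rem:mc}, we obtain the following result.

\begin{theorem}\label{th:upper}
In both $\bS$ and $\bW$, satisfiability, validity and model checking for the language with $\Box_i$, $\Bc i$ and $C_G$ are decidable in doubly exponential time.
\end{theorem}

\section{Lower bound}\label{sec:lower}

By \eqref{eq:incl}, the language can ask whether $[\theta]\subseteq\overline{[\phi]}$. We let $\theta$ describe candidate computation trees and let $\phi$ describe a marked error. The marks are ``at most'' facts, which an arbitrarily small perturbation can switch off. Closure therefore quantifies existentially over the marks. Hidden symbols play a similar role in the lower bound for conservative extensions in \cite{GLW06}.

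\subsubsection{Computations.}
Every problem in 2EXPTIME is decided by an alternating machine in space $2^k$, where $k$ is polynomial in the input length \cite{CKS81}. We may assume that all branches halt and that each non-halting configuration has a left and a right successor. Fix an input, and write configurations as words of length $2^k$. A \emph{transcript} is a word
\[
c_0\,Q_0\,d_0\,c_1\,Q_1\,d_1\cdots c_r,
\]
followed by a symbol $\#$ if $c_r$ accepts. Here $c_0$ is initial, $c_r$ is halting, $Q_j\in\{\exists,\forall\}$ is the mode of $c_j$, and $c_{j+1}$ is the successor of $c_j$ in direction $d_j\in\{\mathsf l,\mathsf r\}$. Let $\Delta$ be the alphabet. A word is \emph{good} if it is a prefix of a transcript.

There is a nondeterministic word automaton $\mathcal A$ that accepts exactly the words that are not good, and whose states are bit strings of polynomial length $m$. It keeps a position counter, the last direction, and the control states and scanned symbols of the current and previous configurations. This suffices to detect an error in the format, in $c_0$, in a symbol $Q_j$ or in the ending. It may also guess an address, store the three symbols around it, and detect a wrong symbol at that address in the next configuration. By adding the gate values of a checking circuit to the states, we can describe $\mathcal A$ by propositional formulas $\mathit{Init}(\vec x)$, $\mathit{Fin}(\vec x)$ and $\mathit{Tr}_c(\vec x,\vec x')$, for $c\in\Delta$, computable in polynomial time.

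\subsubsection{Formulas.}
We use modalities without an index. For $\bS$ they refer to agent 1. For $\bW$ we use nodes of sorts 2 and 1 alternately, starting from sort 2. A modality refers to agent 1 at a node of sort 2, and to agent 2 at a node of sort 1. We write $\psi^i$ for the indexing of $\psi$ that starts with agent $i$. Let $R(v)$ be the corresponding set of successors of $v$. Put
\[
\mathit{All}(\psi)=
\begin{cases}
\psi\wedge C_{\{1\}}\psi&\text{for }\bS,\\
\psi^1\wedge\Box_1C_{\{1,2\}}(\Box_1\psi^2\wedge\Box_2\psi^1)&\text{for }\bW.
\end{cases}
\]
This says that $\psi$ holds at all nodes reachable by zero or more $R$-steps. For $\bW$, this follows from \eqref{eq:dot}, and the formula is 2-objective.

Choose satisfiable and pairwise exclusive propositional formulas $e_c$, for $c$ in the disjoint union of $\Delta$ and $\{0,\dots,2m\}$. Let $\mathit{dead}$ be $\triangle_1\bot$ for $\bS$ and $\Box\bot$ for $\bW$. In each sort, the sets $H_l=[e_l\wedge\mathit{dead}]$, for $0\le l\le 2m$, are closed, infinite and pairwise disjoint. Their members have no $R$-successors. Put
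\[
h_l=\M(e_l\wedge\mathit{dead}),\qquad
\mathit{live}=\bigvee_{c\in\Delta}e_c,\qquad
\mathit{active}=\mathit{live}\wedge\neg h_0,
\]
and let $\vec h=(h_1,\dots,h_m)$ and $\vec h'=(h_{m+1},\dots,h_{2m})$. Define
\begin{align*}
\mathit{tree}&=\bigwedge_{l=0}^{2m}h_l\wedge(e_\#\vee\Diamond\mathit{live})\wedge\big(e_\forall\to(\Diamond e_{\mathsf l}\wedge\Diamond e_{\mathsf r})\big),\\
\mathit{copy}&=\bigwedge_{l=1}^m\Big(\big(h_{m+l}\to\Box(\mathit{active}\to h_l)\big)\wedge\big(\neg h_{m+l}\to\Box(\mathit{active}\to\neg h_l)\big)\Big),\\
\mathit{step}&=\bigvee_{c\in\Delta}\big(e_c\wedge\mathit{Tr}_c(\vec h,\vec h')\big)\ \wedge\ \big(\mathit{Fin}(\vec h')\vee(\Diamond\mathit{active}\wedge\mathit{copy})\big),\\
\theta&=\mathit{live}\wedge\mathit{All}(\mathit{live}\to\mathit{tree}),\\
\phi&=\mathit{active}\wedge\mathit{Init}(\vec h)\wedge\mathit{All}(\mathit{active}\to\mathit{step}).
\end{align*}
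A \emph{live path} is an $R$-path of live nodes. It spells a word over $\Delta$.

\begin{proposition}\label{prop:hard}
The machine accepts its input iff $[\theta]\not\subseteq\overline{[\phi]}$.
\end{proposition}

\begin{proof}
For a state $q$ of $\mathcal A$, let $Y_q$ be the set of active nodes at which $\vec h$ has value $q$ and from which all reachable active nodes, including the node itself, satisfy $\mathit{step}$. In the starting sort, $[\phi]$ is the union of the $Y_q$ with $q$ initial.

Suppose that the machine accepts. The nonempty prefixes of the transcripts of an accepting strategy form a finite tree. Using Lemma~\ref{lem:rewire} from the leaves upwards, turn each prefix into a node. It satisfies $e_c$ for its last symbol $c$, and its successors are its children and all members of $H_0\cup\dots\cup H_{2m}$. The root $v$ satisfies $\theta$. All live paths from $v$ are finite and spell good words.

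Let $D_{q'}$ be $U$ if $q'$ is final, and $\Diamond\overline{Y_{q'}}$ otherwise. The union of the sets $[e_c]\cap D_{q'}$, over all transitions $(q,c,q')$ from $q$, contains $Y_q$. It is closed by Lemma~\ref{lem:closed}, so it contains $\overline{Y_q}$. If $v$ were in $\overline{[\phi]}$, we could apply this repeatedly to build a live path and a run of $\mathcal A$ on it, stopping only at a final state. The path would be infinite or would spell a word that is not good. So $v\notin\overline{[\phi]}$.

Conversely, suppose that the machine rejects, and let $v\models\theta$. Some live path $v=v_0,\dots,v_r$ spells a word that is not good. Otherwise, by $\mathit{tree}$, live paths would take both directions at universal configurations and could end only at $\#$, so they would contain an accepting strategy. Let $q_0,\dots,q_{r+1}$ be an accepting run of $\mathcal A$ on this word. We show $v_j\in\overline{Y_{q_j}}$ by downward induction on $j$.

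Take a test true at $v_j$. Let $\Phi$ be the set of $\alpha$ such that $\T_i\alpha$ occurs outermost in it, where $i$ is the agent used at $v_j$. Choose a finite $E\subseteq R(v_j)$ that displays every combination of truth values of $\Phi$ occurring in $R(v_j)$. Let $X$ be the union of:
\begin{itemize}
\item the set $E$;
\item the sets $H_l$ such that $l\geq1$ and the $l$-th bit of $q_jq_{j+1}$ is 1;
\item if $j<r$, one node $y\in Y_{q_{j+1}}$ that agrees with $v_{j+1}$ on $\Phi$, given by the induction hypothesis.
\end{itemize}
All $H_l$ lie in $R(v_j)$. So the closed set $X$ displays the same combinations of truth values as $R(v_j)$. By Lemma~\ref{lem:rewire}, leaving the other agents unchanged, some node $v'$ has the valuation of $v_j$, satisfies the given test, and has $R(v')=X$.

Each $H_l$ is infinite, so $h_l$ holds at $v'$ exactly for the selected $l$. Thus $v'$ is active and encodes $(q_j,q_{j+1})$. Every node reachable from $E$ or from the $H_l$ is reachable from $v$, and is therefore not active. Hence $v'$ satisfies $\mathit{step}$ and belongs to $Y_{q_j}$. This completes the induction, and $v\in\overline{[\phi]}$.\qed
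\end{proof}

Let $\xi=\M_i\phi\wedge\neg\M_i\theta$, with $i=1$ for $\bS$ and $i=2$ for $\bW$. This formula is computable in polynomial time. By \eqref{eq:incl} and Proposition~\ref{prop:hard}, it is satisfiable iff the machine accepts. It is 1-objective, so it is satisfiable iff $\Diamond_1\xi$ holds at a world with $R_1(w)=U_1$. Such a world is given by empty bases in $\bS$ and by $\kappa_1=\top$ in $\bW$. Since 2EXPTIME is closed under complement, Theorem~\ref{th:upper} is optimal.

\begin{theorem}\label{th:lower}
For the language with $\Box_i$, $\Bc i$ and $C_G$, satisfiability, validity and model checking are 2EXPTIME-complete in $\bS$ for every $n\geq1$, and in $\bW$ for every $n\geq2$.
\end{theorem}

\section{Axiomatization}\label{sec:ax}

In this section formulas do not contain $C_G$. The \emph{depth} of a formula counts the nesting of $\Box_i$ and $\Bc i$ only.

\begin{proposition}
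From an $i$-objective formula $\phi$ one can compute an $i$-objective formula $\cl_i(\phi)$, of no greater depth, that defines $\overline{[\phi]}$ in $U_i$.
\end{proposition}

\begin{proof}
A formula of depth 0 is a test and defines a closed set. Otherwise, let $\Theta$ consist of all primes of $\phi$. Then $\overline{[\phi]}$ is a finite union of sets $\overline{[t]}$, and the relevant types $t$ can be found by Theorem~\ref{th:upper}. By Proposition~\ref{prop:cl}, each $\overline{[t]}$ equals the right side of \eqref{eq:cl}, with $Z_Y$ read as $\overline Y$. Every set $Y$ occurring there is defined by a formula of smaller depth, so we proceed by recursion. The terms $\M_j\overline{b(\pi,t)}$ equal $\M_jb(\pi,t)$, and sort letters are dropped.\qed
\end{proof}

The proof system consists of propositional logic, the axiom K and necessitation for each $\Box_i$ and $\Bc i$, and the following schemas:
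\begin{align*}
&\triangle_i\alpha\to\Box_i\alpha&&\text{for $\bS$ only;}\\
&\sigma\to(\Box_i\sigma\wedge\Bc i\sigma)&&\text{for $\bW$ only, $\sigma$ an $i$-formula or its negation;}\\
&\M_i\phi\to\Diamond_i\phi&&\text{$\phi$ $i$-objective and satisfiable;}\tag{Lev}\\
&\M_i\phi\to\M_i\cl_i(\phi)&&\text{$\phi$ $i$-objective.}\tag{Cl}
\end{align*}
Schema (Lev) is Levesque's axiom \cite{Lev90}, extended to non-basic formulas as in \cite{HL01,BL10}. Its side condition is decidable by Theorem~\ref{th:upper}. Schema (Cl) is the additional principle.

\begin{theorem}\label{th:ax}
A formula without common belief is valid in $\bS$, respectively $\bW$, iff it is provable in the corresponding system.
\end{theorem}

\begin{proof}
Schema (Cl) is sound by Lemma~\ref{lem:closed}. The soundness of the others follows from the truth conditions and \eqref{eq:dot}. We show by induction on $d$ that every consistent formula $\xi$ of depth at most $d$ is satisfiable. This is clear for $d=0$.

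Let $d>0$. For $\bW$, the introspection schema lets us remove an $i$-formula that occurs directly under a modality of $i$, by a case distinction on its truth value. This does not increase depth. By normal modal reasoning, we may thus assume in both cases that $\xi$ is a conjunction of literals of depth 0 and, for each agent $i$, a formula
\[
\Box_i\psi\wedge\M_i\phi\wedge\bigwedge_j\Diamond_i\chi_j\wedge\bigwedge_k\neg\M_i\theta_k
\]
whose arguments are $i$-objective and of depth less than $d$. For $\bS$, we may also assume that $\alpha$ is a conjunct of $\psi$ whenever $\triangle_i\alpha$ is one of the literals.

Let $K=[\cl_i(\phi)]$. By (Cl), $\xi$ provably implies $\M_i\cl_i(\phi)$, and hence $\M_i(\cl_i(\phi)\wedge\neg\psi)$. If $K\not\subseteq[\psi]$, then (Lev) makes $\xi$ inconsistent. So $K\subseteq[\psi]$. The formulas $\chi_j\wedge\psi$ and $\theta_k\wedge\neg\cl_i(\phi)$ are consistent, since otherwise necessitation would refute $\xi$. By the induction hypothesis they are satisfiable.

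Let $X_i$ be $K$ together with one node from each set $[\chi_j\wedge\psi]$. It is closed. Each set $[\theta_k]\setminus K$ is infinite, and so is not contained in $X_i$. By Lemma~\ref{lem:rewire}, some world satisfies the literals and has the successor sets $X_i$. It satisfies $\xi$.\qed
\end{proof}

For formulas of depth $d$, the proof uses (Lev) and (Cl) only with arguments of depth less than $d$. The system can therefore be built up by depth, as in \cite{BL10}, with satisfiability replaced by consistency at the previous level.

\section{Conclusion}\label{sec:concl}

Only believing is decidable in the unrestricted belief base model and in the canonical model, even in combination with common belief. With ``at least'', ``at most'' and common belief, the exact cost is doubly exponential time, given two agents in the canonical model. The two models validate different formulas, but one algorithm handles both, and their closure equations differ in a single term.

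Our axiomatization does not cover common belief, and our lower bound uses common belief and the ``at most'' operator. We have not determined the complexity of the canonical model without common belief, and we have not treated agents whose beliefs must be true.

\end{document}
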